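\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

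\title{Sharp Rates for Projection Pursuit Density Ratio Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Projection pursuit density ratio estimation} (ppDRE) fits the ratio of two densities by a product of $K$ ridge functions, chosen one at a time. In the known bound for the distance between this estimator and its population version, the exponent of the sample size decays geometrically in $K$. We show that this loss does not occur. For general sieves and $s$-smooth pursuit functions, ppDRE has the univariate $L^2$ rate $n^{-s/(2s+1)}$ for every fixed $K$. For densities on the unit ball of $\R^d$ and a graded spline sieve, its uniform rate is $(\log n/n)^{s/(2s+1)}$ in the interior and $n^{-2s/(4s+d+1)}$ on the whole ball. We prove that all three rates are minimax on the ball. We also show that the $K$ estimated directions are root-$n$ consistent and jointly asymptotically normal, without undersmoothing, sample splitting or correct specification.
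\end{abstract}

\section{Introduction}

Density ratio estimation (DRE) asks for the quotient $r^*=p/q$ of two densities, given a sample from each. It supplies the weights used in covariate shift adaptation and causal inference, and it yields estimates of divergences \citep{sugiyama2012}. Linear sieve estimators such as that of \citet{kanamori2009} are easy to compute, but their accuracy falls quickly as the dimension grows.

\citet{wang2025} addressed this difficulty with ppDRE. At step $k$, their method multiplies the current fit by a function of one projection, expanded in $J_k$ univariate basis functions. Their main theorem compares the estimator $\hat r_K$ with the function $r_K$ that the same procedure produces at the population level. If the pursuit functions have $s$ derivatives and $n$ is the smaller sample size, the theorem gives
\begin{equation}\label{eq:old}
\|\hat r_K-r_K\|_\infty=O_p\Bigg(\sum_{\ell=1}^K\Big\{J_\ell^{-(s-1)}+\sqrt{J_\ell/n}\Big\}\prod_{i=\ell}^K\Lambda_i\Bigg).
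\end{equation}
Here $\Lambda_i\ge\zeta_i^2$, where $\zeta_i$ bounds the Euclidean norm of the $i$th basis vector. A well-conditioned basis always has $\zeta_i^2\gtrsim J_i$.

The product in \eqref{eq:old} is costly. With a common sieve dimension, the bound does not tend to zero once $K\ge s-1$. Unequal dimensions help little. If $e_k$ is the bound after $k$ steps and $s>2$, then $e_1\gtrsim n^{-(s-2)/(2s-1)}$ and $e_k\gtrsim J_ke_{k-1}+J_k^{2-s}\gtrsim e_{k-1}^{(s-2)/(s-1)}$. The exponent of $1/n$ in \eqref{eq:old} is therefore at most
\[
\frac{s-2}{2s-1}\Big(\frac{s-2}{s-1}\Big)^{K-1}.
\]
For $s=4$ and $K=10$, a value in the search grid of \citet{wang2025}, this is below $0.008$.

We keep the estimator and its target, and we obtain the following results.
\begin{enumerate}
\item For general sieves the errors of successive steps add, up to constants (Theorem~\ref{thm:general}). The product in \eqref{eq:old} disappears, and the bias $J^{-(s-1)}$ becomes $J^{-s}$. The optimal directions need not be unique.
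\item On the unit ball, graded splines give the univariate uniform rate away from the $2K$ points $\pm a_k$, where $a_k$ is the $k$th direction. On the whole ball the rate is $n^{-2s/(4s+d+1)}$ (Theorem~\ref{thm:spline}). For $s=4$ and $d=10$, the two exponents are $4/9$ and $8/27$, whatever $K$ is.
\item All directions, and linear functionals of $\hat r_K$ with Lipschitz weights, are asymptotically normal at the parametric rate (Theorem~\ref{thm:rootn}).
\item The $L^2$ rate and both uniform rates are minimax for every $K\ge1$ and $d\ge2$, with no logarithmic gap (Theorem~\ref{thm:lower}).
\end{enumerate}
As in \eqref{eq:old}, $K$ and $d$ are fixed, and the approximation error $r_K-r^*$ is not part of the results.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:dre} sets up the problem. Section~\ref{sec:pp} describes the estimator and states the theorems. Section~\ref{sec:app} gives two applications. The assumptions and proofs are in the appendix.

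\section{Related Work}\label{sec:related}

\textbf{Projection Pursuit for Density Ratios.} The closest work is \citet{wang2025}, from which we take the estimator and its population target. \citet{wang2026} later proposed an additive method with global refitting. They bound its $L^2$ distance to $r^*$, with an exponent that depends on an effective dimension, and they obtain root-$n$ inference for causal parameters. Their estimator and target differ from those in \eqref{eq:old}, so their results and ours are complementary.

\medskip\noindent
\textbf{Projection Pursuit Regression.} \citet{hall1989} analysed kernel estimation of the first projective approximation to a regression function. \citet{chen1991} obtained a dimension-free rate in a correctly specified model with several ridge functions. \citet{wangyang2009} proved root-$n$ normality of a spline estimator of one possibly misspecified index, for a design on a ball. \citet{andresen2014} gave a finite-sample analysis of the single-index model and applied it to a fixed number of additive pursuit steps. In our problem every step may be misspecified, and the earlier estimates enter as weights computed from the same data.

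\medskip\noindent
\textbf{Series Estimation and Degenerate Designs.} Sharp uniform bounds for spline regression rest on the stability of least squares projections in the supremum norm \citep{huang2003,belloni2015,chen2015}. We use this idea through the theorem of \citet{demko1984}. The small bias of linear functionals of series estimators, and the orthogonality of profiled scores, are familiar from \citet{newey1994}. \citet{gaiffas2004,gaiffas2006} found the rates for univariate regression when the design density vanishes. Our rate on the whole ball has the same origin.

\section{Density Ratio Estimation}\label{sec:dre}

Let $P\ll Q$ be distributions on $\R^d$, $d\ge2$, with densities $p$ and $q$, and let $r^*=p/q$. The support $\cX$ of $Q$ is compact. After rescaling, it lies in the closed unit ball $\Ball$. We observe independent i.i.d.\ samples of sizes $n_p$ and $n_q$, with empirical measures $P_n$ and $Q_n$, and put $n=\min(n_p,n_q)$. We write $Pu=\int u\,dP$ and $\|u\|_2^2=Pu^2+Qu^2$. The Euclidean norm is $|\cdot|$.

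The least squares criterion and its sample version are
\[
L(r)=Qr^2-2Pr,\qquad L_n(r)=Q_nr^2-2P_nr.
\]
If $r^*\in L^2(Q)$, then $L(r)$ differs from $Q(r-r^*)^2$ by a constant.

\section{Projection Pursuit DRE}\label{sec:pp}

\subsection{Projection Pursuit Approximation}

Directions range over a compact subset $\cA$ of an open hemisphere of $\Sph^{d-1}$. Let $\cZ=\{a^\top x:a\in\cA,\,x\in\cX\}$. Start from $r_\emptyset=1$. For a sequence of directions $\theta=(\theta',a)\in\cA^{k-1}\times\cA$, define
\[
f_\theta(z)=\frac{\E_q[r^*r_{\theta'}\mid a^\top x=z]}{\E_q[r_{\theta'}^2\mid a^\top x=z]},\qquad
r_\theta(x)=r_{\theta'}(x)f_\theta(a^\top x),\qquad M(\theta)=L(r_\theta).
\]
The function $f_\theta$ minimizes $L\{r_{\theta'}f(a^\top\cdot)\}$ over $f$. Put
\[
A(\theta')=\argmin_{a\in\cA}M(\theta',a),\qquad \cG_0=\{\emptyset\},\qquad
\cG_k=\{(\theta',a):\theta'\in\cG_{k-1},\ a\in A(\theta')\}.
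\]
An element $(a_1,\dots,a_K)$ of $\cG_K$ is a \emph{greedy path}. Given a path, we write $r_k=r_{(a_1,\dots,a_k)}$ and $f_{a,k}=f_{(a_1,\dots,a_{k-1},a)}$. When the path is unique, these are the targets of \citet{wang2025}.

\subsection{Estimation Procedure}

Let $\Phi_k:\cZ\to\R^{J_k}$ be a vector of basis functions with $|\Phi_k|\le\zeta_k$. Starting from $\hat r_0=1$, ppDRE computes
\begin{equation}\label{eq:est}
(\hat a_k,\hat\beta_k)\in\argmin_{a\in\cA,\ \beta\in\R^{J_k}}\Big[L_n\{\hat r_{k-1}\,\beta^\top\Phi_k(a^\top\cdot)\}+\lambda|\beta|^2\Big].
\end{equation}
It then sets $\hat f_k=\hat\beta_k^\top\Phi_k$ and $\hat r_k(x)=\hat r_{k-1}(x)\hat f_k(\hat a_k^\top x)$. The minimizer over $\beta$ at a fixed $a$ is denoted by $\hat\beta_k(a)$, and $\hat f_{a,k}=\hat\beta_k(a)^\top\Phi_k$. Define
\[
\epsilon_k=\sum_{\ell=1}^k\Big(J_\ell^{-s}+\sqrt{J_\ell/n}\Big).
\]

\begin{theorem}[General sieves]\label{thm:general}
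Let Assumptions~\ref{as:f} to~\ref{as:sieve} hold, and let $\zeta_k\epsilon_k\to0$ for each $k\le K$. With probability at least $1-C/n$, there is a greedy path such that, for all $k\le K$,
\begin{gather*}
|\hat a_k-a_k|+\|\hat r_k-r_k\|_2\le C\epsilon_k,\\
\sup_{a\in\cA}\|\hat f_{a,k}-f_{a,k}\|_\infty\le C\zeta_k\epsilon_k,\qquad
\|\hat r_k-r_k\|_\infty\le C\sum_{\ell\le k}\zeta_\ell\epsilon_\ell.
\end{gather*}
\end{theorem}

The assumptions parallel those of \citet{wang2025}, with three main changes. The pursuit functions must be Lipschitz in the direction on all of $\cA$. Curvature is imposed on the population criterion, as quadratic growth away from its set of minimizers, in place of a Hessian condition on the sieve criterion. The conditions on derivatives of the basis are replaced by a polynomial bound on its Lipschitz constant. The growth condition also covers the case where the pursuit reaches $r^*$ before step $K$, for example when $p=q$. The later population Hessians are then zero.

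For sharp uniform bounds one must account for the scarcity of data near the ends of the range of $a^\top x$. If $p$ and $q$ are bounded above and below on $\Ball$, the density of $a^\top x$ is of order $(1-z^2)^\gamma$ with $\gamma=(d-1)/2$. We therefore widen the knot intervals near $\pm1$. Set
\[
\tau=\frac{2s+1}{2s+1+\gamma}\in(0,1),\qquad \mu=\frac{s\gamma}{2s+1}.
\]
Take the knots $\pm\{1-(i/N)^\tau\}$, $0\le i\le N$. Let $B_1,\dots,B_J$, with $J=2N+s$, be the B-splines of degree $s$ on these knots, with full multiplicity at $\pm1$. Let $I_j$ be the support of $B_j$ and $m_j=\int_{I_j}(1-z^2)^\gamma dz$. The \emph{graded spline sieve} uses $\Phi_k=(B_j/\sqrt{m_j})_{j\le J}$ at every step, with
\begin{equation}\label{eq:tuning}
(n/\log n)^{1/(2s+1)}\lesssim J\lesssim n^{1/(2s+1)},\qquad 0<\lambda\lesssim\sqrt{J/n}.
\end{equation}
Write $\rho=\sqrt{J\log n/n}$ and $W(z)=(1-z^2+J^{-\tau})^{-\mu}$.

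\begin{theorem}[Uniform rates]\label{thm:spline}
Let Assumptions~\ref{as:f}, \ref{as:growth} and~\ref{as:ball} hold, and use the graded spline sieve. With probability at least $1-C/n$, there is a greedy path such that, for all $k\le K$, $a\in\cA$, $z\in[-1,1]$ and $x\in\Ball$,
\begin{align}
|\hat a_k-a_k|+\|\hat r_k-r_k\|_2&\le CJ^{-s},\label{eq:T1}\\
|\hat f_{a,k}(z)-f_{a,k}(z)|&\le C\rho\,W(z),\label{eq:T2}\\
|\hat r_k(x)-r_k(x)|&\le C\rho\sum_{\ell\le k}W(\hat a_\ell^\top x).\label{eq:T3}
\end{align}
If the greedy path is unique, then also
\begin{equation}\label{eq:T4}
\|\hat r_K-r_K\|_\infty=O_p(J^{-s\tau}).
\end{equation}
These bounds are uniform over pairs $(p,q)$ that satisfy the assumptions with the same constant $C_0$.
\end{theorem}

We call a sequence of random vectors \emph{asymptotically linear} if it equals $(P_n-P)u_1+(Q_n-Q)u_2+o_p(n^{-1/2})$ for fixed bounded functions $u_1,u_2$.

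\begin{theorem}[Root-$n$ limits]\label{thm:rootn}
In the setting of Theorem~\ref{thm:spline}, add Assumption~\ref{as:regular} and let $\lambda=o(n^{-1/2})$. For each $k\le K$ and each Lipschitz function $\psi$ on $\Ball$, the quantities
\[
\hat a_k-a_k\qquad\text{and}\qquad Q[\psi(\hat r_k-r_k)]
\]
are asymptotically linear. In particular $|\hat a_k-a_k|=O_p(n^{-1/2})$. If $n/n_p$ and $n/n_q$ converge, any finite collection of these quantities, multiplied by $\sqrt n$, has a centered Gaussian limit.
\end{theorem}

The influence functions are given by the recursions \eqref{eq:rec1} and \eqref{eq:rec2}.

For the lower bounds, let $\cP$ be the set of pairs $(p,q)$ that satisfy Assumptions~\ref{as:f}, \ref{as:growth} and~\ref{as:ball} with constant $C_0$ and have a unique greedy path.

\begin{theorem}[Minimax optimality]\label{thm:lower}
Fix integers $d\ge2$, $s\ge2$, $K\ge1$ and a radius $R\in(0,1)$. Suppose that $\cA$ has nonempty interior in $\Sph^{d-1}$, that $C_0$ is large enough, and that $n_p\asymp n$. For each row of the table below there is $c>0$ such that, for all large $n$,
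\[
\inf_{\check r}\ \sup_{(p,q)\in\cP}\ \Pr\big(\|\check r-r_K\|\ge c\,\chi_n\big)\ge c,
\]
where the infimum is over all estimators. With the listed $J$, graded spline ppDRE has error $O_p(\chi_n)$ uniformly over $\cP$.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Loss $\|u\|$ & Rate $\chi_n$ & Order of $J$\\
\midrule
$(Qu^2)^{1/2}$ & $n^{-s/(2s+1)}$ & $n^{1/(2s+1)}$\\
$\sup_{|x|\le R}|u(x)|$ & $(\log n/n)^{s/(2s+1)}$ & $(n/\log n)^{1/(2s+1)}$\\
$\sup_{|x|\le1}|u(x)|$ & $n^{-2s/(4s+d+1)}$ & $n^{1/(2s+1)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The dimension enters the last row because the slice $\{x\in\Ball:a_K^\top x=1\}$ is a single point. No averaging takes place there, and $r_K(a_K)=r^*(a_K)$ when the densities are continuous.

\begin{remark}[Primitive conditions and inexact optimization]\label{rem:any}
Suppose that $p$ and $q$ are positive and of class $C^{2s}$ on $\Ball$. By Lemma~\ref{lem:slice}, Assumptions~\ref{as:f} and~\ref{as:ball} then hold for all $\theta\in\cA^k$, and the smoothness conditions in Assumption~\ref{as:regular} hold too. In this case the directions $\hat a_k\in\cA$ may come from any data-dependent rule, such as gradient descent, as long as $\hat\beta_k=\hat\beta_k(\hat a_k)$. Bounds \eqref{eq:T1} to \eqref{eq:T3} remain true without Assumption~\ref{as:growth}, with $(\hat a_1,\dots,\hat a_K)$ in place of the greedy path. To see this, take $\cG_k=\cA^k$ and $a_k=\hat a_k$ in the proof. The growth condition and the optimality of $\hat a_k$ are used only in Proposition~\ref{prop:step}(ii), which is then not needed.
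\end{remark}

\section{Applications}\label{sec:app}

In covariate shift adaptation, the mean of a loss $\psi$ under $P$ is estimated by the weighted average $Q_n[\hat r_K\psi]$. The Kullback--Leibler divergence is estimated by $P_n\log\hat r_K$. Both statistics reuse the data from which $\hat r_K$ was fitted.

\begin{corollary}\label{cor:app}
Under the conditions of Theorem~\ref{thm:rootn}, $Q_n[\hat r_K\psi]-Q[r_K\psi]$ is asymptotically linear for every Lipschitz $\psi$, and so is $P_n\log\hat r_K-P\log r_K$.
\end{corollary}

A sieve dimension that is optimal for estimating $r_K$ thus also gives root-$n$ limits for these statistics. When $r_K=r^*$, their centers are $P\psi$ and $\mathrm{KL}(P\|Q)$.

\section{Conclusion}

The number of pursuit steps affects the constants in the estimation error of ppDRE, but not its exponent. On the ball, graded splines attain the minimax rates for $r_K$ in three losses and estimate the directions at the parametric rate. The dimension enters the exponent only near the points $\pm a_k$. We leave open the dependence of the constants on a growing $K$, and the convergence of $r_K$ to $r^*$.

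\appendix
\section{Proofs}

\subsection{Notations and Assumptions}

\textbf{Constants.} All statements are for large $n$. Implicit constants depend on $C_0,d,s,K$ and the tuning sequences. In Sections~\ref{sec:pfrootn} and~\ref{sec:pflower} they may also depend on the fixed functions considered there.

\medskip\noindent
\textbf{Criteria.} Put $\|u\|_n^2=(P+Q+P_n+Q_n)u^2$. Let $D(r)[u]=Q[ru]-Pu$, and define $D_n$ in the same way with $P_n$ and $Q_n$. Then
\begin{equation}\label{eq:quad}
L_n(r+u)=L_n(r)+2D_n(r)[u]+Q_nu^2.
\end{equation}

\noindent
\textbf{One step.} Let $\Theta_k=\cG_{k-1}\times\cA$. For $\theta=(\theta',a)\in\Theta_k$, write $w=r_{\theta'}$, $F_\theta(x)=f_\theta(a^\top x)$ and $\phi_a(x)=\Phi_k(a^\top x)$, with components $\phi_{a,j}$. We drop the index $k$ from $J_k$ and $\zeta_k$ when the step is fixed. The definition of $f_\theta$ gives
\begin{equation}\label{eq:orth}
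D(wF_\theta)[w\,u(a^\top\cdot)]=0\quad\text{for every bounded }u.
\end{equation}
In particular, $U_\theta=P_n[w\phi_a]-Q_n[w^2F_\theta\phi_a]$ has mean zero.

\medskip\noindent
\textbf{Function classes.} A deterministic class has \emph{order} $\nu\ge1$ if it has a $1/n$-net in the supremum norm with at most $n^{C\nu}$ elements. This holds if its members depend on $O(\nu)$ bounded parameters with a Lipschitz constant that is polynomial in $n$.

\medskip\noindent
\textbf{Functions on the ball.} We also regard a function of $x\in\Ball$ as a function of $\omega=(x,y)\in\Sph^{d+1}\subset\R^d\times\R^2$. Its $C^m(\Sph^{d+1})$ norm is $\|\cdot\|_{(m)}$. The class $\cL$ consists of the functions on $\Ball$ that are Lipschitz in $\omega$. It contains those that are Lipschitz in $x$. Conditional expectation given $a^\top x$ under the uniform law on $\Ball$ is denoted by $\Pi_a$. When $\cX=\Ball$,
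\begin{equation}\label{eq:FPi}
F_\theta=\frac{\Pi_a(pw)}{\Pi_a(qw^2)},\qquad M(\theta)=-\int_\Ball\frac{\{\Pi_a(pw)\}^2}{\Pi_a(qw^2)}\,dx.
\end{equation}

The following assumptions are imposed for each $k\le K$.

\begin{assumption}\label{as:f}
On $\Theta_k\times\cZ$, the map $(\theta,z)\mapsto f_\theta(z)$ is $C_0$-Lipschitz and takes values in $[1/C_0,C_0]$.
\end{assumption}

\begin{assumption}\label{as:growth}
For $(\theta',a)\in\Theta_k$, we have $M(\theta',a)-\min_{\cA}M(\theta',\cdot)\ge\dist\{a,A(\theta')\}^2/C_0$.
\end{assumption}

\begin{assumption}\label{as:sieve}
(a) For $a\in\cA$, the eigenvalues of $Q[\phi_a\phi_a^\top]$ lie in $[1/C_0,C_0]$, and those of $P[\phi_a\phi_a^\top]$ are at most $C_0$. (b) $\Phi_k$ is $n^{C_0}$-Lipschitz. (c) There is a vector $\bar\beta_k$ with $|\bar\beta_k|\le1$ such that each $\theta\in\Theta_k$ admits a $\beta_\theta$ with
\[
|f_\theta-\beta_\theta^\top\Phi_k|\le C_0\min\big\{1,\ J_k^{-s}(1+|\bar\beta_k^\top\Phi_k|)\big\}\quad\text{on }\cZ.
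\]
(d) $J_k\ge\log n$, $\zeta_k^2\log n/n\to0$ and $0<\lambda\le C_0\sqrt{J_k/n}$.
\end{assumption}

\begin{assumption}\label{as:ball}
$\cX=\Ball$, and $1/C_0\le p,q\le C_0$ on $\Ball$. The number $s\ge2$ is an integer, and $\|f_\theta\|_{C^s[-1,1]}\le C_0$ for $\theta\in\Theta_k$.
\end{assumption}

\begin{assumption}\label{as:regular}
The greedy path is unique, and $a_k$ is interior to $\cA$. The densities are Lipschitz on $\Ball$. The map $(a,z)\mapsto f_{a,k}(z)$ is $C^2$ for $a$ near $a_k$ and $z\in[-1,1]$.
\end{assumption}

With $\bar\beta_k=0$, Assumption~\ref{as:sieve}(c) is the usual uniform approximation condition. Taking traces in (a) gives $J_k\le C_0\zeta_k^2$, so (d) implies $J_k\le n$. If $M(\theta',\cdot)$ is $C^2$ and has a unique interior minimizer, the growth condition at $\theta'$ amounts to a positive definite Hessian there. Lemmas~\ref{lem:slice} and~\ref{lem:exist} show that Assumptions~\ref{as:f}, \ref{as:growth}, \ref{as:ball} and~\ref{as:regular} can be met together for every $K$ and $d$.

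\subsection{Outline of the proof}

We argue by induction on $k$. To first order, the inherited error $\hat r_{k-1}-r_{k-1}$ changes the profiled criterion by a term that is Lipschitz in $a$ and does not involve the sieve. The remainder is quadratic. Hence one step enlarges the $L^2$ error by only a constant factor (Section~\ref{sec:pfgeneral}). For splines we bound the normal equations coordinate by coordinate (Section~\ref{sec:pfspline}). The root-$n$ limits follow from a joint induction on the directions and on linear functionals of the fit (Section~\ref{sec:pfrootn}). For the lower bounds we perturb $p$ along $a_K$, which the earlier steps barely detect (Section~\ref{sec:pflower}). The lemmas of Section~\ref{sec:lemmas} do not depend on the theorems.

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:pfgeneral}

\begin{proposition}\label{prop:step}
Let Assumptions~\ref{as:f} and~\ref{as:sieve} hold, and work on the event of Lemma~\ref{lem:event}. Take any $\theta'\in\cG_{k-1}$ and any function $v$ with $w/2\le v\le2w$, where $w=r_{\theta'}$. Solve \eqref{eq:est} with $v$ in place of $\hat r_{k-1}$. Put $\delta=v-w$ and $\xi=J^{-s}+\sqrt{J/n}+\|\delta\|_n$. Then
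\begin{enumerate}
\item[(i)] $\sup_{a\in\cA}|\hat\beta_k(a)-\beta_{(\theta',a)}|\lesssim\xi$;
\item[(ii)] under Assumption~\ref{as:growth}, $\dist\{\hat a_k,A(\theta')\}\lesssim\xi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Any two admissible choices of $\beta_\theta$ differ by $O(J^{-s})$, by Assumption~\ref{as:sieve}(a) and (c). We may therefore use the choice in Lemma~\ref{lem:event}. Let $G_\theta=\beta_\theta^\top\phi_a$ and $E_\theta=G_\theta-F_\theta$. Both are uniformly bounded. By (E1) and the Cauchy--Schwarz inequality, for all vectors $c$ and functions $u$,
\begin{equation}\label{eq:CS}
\|c^\top\phi_a\|_n\asymp|c|,\qquad |P_n[u\phi_a]|+|Q_n[u\phi_a]|\lesssim\|u\|_n.
\end{equation}
It follows that $\|E_\theta\|_n\lesssim J^{-s}$, $|\beta_\theta|\lesssim1$ and $|\beta_\theta-\beta_{\bar\theta}|\lesssim|\theta-\bar\theta|+J^{-s}$.

\textbf{Coefficients.} The eigenvalues of $\hat\Sigma=Q_n[v^2\phi_a\phi_a^\top]+\lambda I$ are bounded above and away from zero. The normal equations give $\hat\beta_k(a)-\beta_\theta=\hat\Sigma^{-1}S$, where
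\begin{equation}\label{eq:S}
S=U_\theta-Q_n[w^2E_\theta\phi_a]+P_n[\delta\phi_a]-Q_n[(v+w)G_\theta\,\delta\phi_a]-\lambda\beta_\theta.
\end{equation}
By (E2) and \eqref{eq:CS}, $|S|\lesssim\xi$. This proves (i).

\textbf{Direction.} Let $\hat M(a)$ be the minimum over $\beta$ of the criterion in \eqref{eq:est}. Completing the square,
\[
\hat M(a)=L_n(vG_\theta)+\lambda|\beta_\theta|^2-S^\top\hat\Sigma^{-1}S.
\]
Apply \eqref{eq:quad} to $vG_\theta=r_\theta+(\delta F_\theta+wE_\theta+\delta E_\theta)$. The quadratic term is $O(\xi^2)$. The linear term in $wE_\theta$ is $O(\xi^2)$ by (E3). The linear term in $\delta E_\theta$ is $O(\xi^2)$ by the Cauchy--Schwarz inequality. Thus, uniformly in $a$,
\[
\hat M(a)=L_n(r_\theta)+2\{Q_n[wF_\theta^2\delta]-P_n[F_\theta\delta]\}+\lambda|\beta_\theta|^2+O(\xi^2).
\]
Let $\bar a$ be a point of $A(\theta')$ nearest to $\hat a_k$, and put $t=|\hat a_k-\bar a|$. Between $\bar a$ and $\hat a_k$, the term in braces changes by $O(t\|\delta\|_n)$, by Assumption~\ref{as:f}. The penalty changes by $O\{\lambda(t+J^{-s})\}$. By (E4), $(L_n-L)(r_\theta)$ changes by $O(\xi t+\xi^2)$. Since $\hat M(\hat a_k)\le\hat M(\bar a)$,
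\[
t^2/C_0\le M(\theta',\hat a_k)-M(\theta',\bar a)\lesssim\xi t+\xi^2.
\]
Hence $t\lesssim\xi$.
\end{proof}

We now prove the theorem. Suppose that $\theta'=(a_1,\dots,a_{k-1})\in\cG_{k-1}$ has been chosen, and that $\delta=\hat r_{k-1}-r_{k-1}$ satisfies $\|\delta\|_n\lesssim\epsilon_{k-1}$ and $\|\delta\|_\infty\lesssim\sum_{\ell<k}\zeta_\ell\epsilon_\ell$. This holds for $k=1$, where $\delta=0$. The second bound tends to zero, so the proposition applies to $v=\hat r_{k-1}$, with $\xi\lesssim\epsilon_k$. It holds simultaneously for all $v$ and $\theta'$, so their dependence on the data is harmless.

Let $a_k$ be a point of $A(\theta')$ nearest to $\hat a_k$. Then $|\hat a_k-a_k|\lesssim\epsilon_k$. Part (i), \eqref{eq:CS} and Assumption~\ref{as:sieve}(c) give, uniformly in $a$,
\[
\|(\hat f_{a,k}-f_{a,k})(a^\top\cdot)\|_n\lesssim\epsilon_k,\qquad \|\hat f_{a,k}-f_{a,k}\|_\infty\lesssim\zeta_k\epsilon_k.
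\]
With $\theta=(\theta',a_k)$ and $\hat\theta=(\theta',\hat a_k)$,
\begin{equation}\label{eq:dec}
\hat r_k-r_k=v\cdot(\hat f_k-f_{\hat\theta})(\hat a_k^\top\cdot)+v(F_{\hat\theta}-F_\theta)+\delta F_\theta,
\end{equation}
and $\|F_{\hat\theta}-F_\theta\|_\infty\lesssim|\hat a_k-a_k|$. Both induction bounds follow at step $k$. \qed

\subsection{Proof of Theorem~\ref{thm:spline}}\label{sec:pfspline}

By Lemma~\ref{lem:spline}(c), Assumption~\ref{as:sieve} holds. We work on the events of Lemmas~\ref{lem:event} and~\ref{lem:spline}(d). From \eqref{eq:tuning}, $\lambda\lesssim\sqrt{J/n}\lesssim J^{-s}\lesssim\rho$.

\textbf{Proof of \eqref{eq:T1} to \eqref{eq:T3}.} Suppose inductively that $\delta=\hat r_{k-1}-r_{k-1}$ satisfies
\[
\|\delta\|_n\lesssim J^{-s},\qquad |\delta(x)|\lesssim\rho\sum_{\ell<k}W(\hat a_\ell^\top x).
\]
Since $\rho\|W\|_\infty\to0$, Proposition~\ref{prop:step} applies. As in Section~\ref{sec:pfgeneral}, it yields $a_k$ with $|\hat a_k-a_k|+\|\hat r_k-r_k\|_n\lesssim J^{-s}$.

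Identity \eqref{eq:S} holds for any choice of $\beta_\theta$. Take the coefficients of the spline $\cI f_\theta$ from Lemma~\ref{lem:spline}(b). Then $|E_\theta|\lesssim J^{-s}W(a^\top\cdot)$ and $|\beta_{\theta,j}|\lesssim\sqrt{m_j}\lesssim J^{-1/2}$. The basis functions are nonnegative. Lemma~\ref{lem:spline}(d) therefore bounds each coordinate of each term of \eqref{eq:S}, and
\[
\max_j|S_j|\lesssim\rho J^{-1/2}.
\]
The matrix $\hat\Sigma$ is positive definite, has bandwidth $s$, and has eigenvalues in a fixed compact subset of $(0,\infty)$. For such matrices, \citet{demko1984} prove
\begin{equation}\label{eq:DMS}
|(\hat\Sigma^{-1})_{jj'}|\le Ce^{-c|j-j'|},
\end{equation}
with constants that depend only on the bandwidth and the eigenvalue bounds. Each coordinate of $\hat\beta_k(a)-\beta_\theta$ is thus $O(\rho J^{-1/2})$. Lemma~\ref{lem:spline}(a) and (b) now give
\begin{equation}\label{eq:deriv}
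|\hat f_{a,k}-f_{a,k}|\lesssim\rho W,\qquad |\hat f_{a,k}'-f_{a,k}'|\lesssim J\rho W,
\end{equation}
uniformly in $a$. Since $W\gtrsim1$, \eqref{eq:dec} gives \eqref{eq:T3} and closes the induction.

\textbf{Proof of \eqref{eq:T4}.} Now $\theta=(a_1,\dots,a_k)$ is deterministic. Lemma~\ref{lem:spline}(a) gives $m_j/m_{j'}\lesssim(1+|j-j'|)^{2s}$. By \eqref{eq:DMS},
\[
\max_j|(\hat\Sigma^{-1}S)_j|/\sqrt{m_j}\lesssim\max_j|S_j|/\sqrt{m_j}.
\]
Use \eqref{eq:S}, the first bound of Lemma~\ref{lem:spline}(d), and $\sum_jB_j=1$. They give
\begin{equation}\label{eq:supstep}
\|\hat f_k-f_{\hat\theta}\|_\infty\lesssim\max_j\frac{|U_{\hat\theta,j}|}{\sqrt{m_j}}+J^{-s\tau}+\|\delta\|_\infty+\lambda.
\end{equation}
We have $|\hat\theta-\theta|\lesssim J^{-s}$, $s\ge2$ and $\zeta\lesssim\sqrt nJ^{-s\tau}$. The last bound of Lemma~\ref{lem:spline}(d) therefore gives $\max_j|U_{\hat\theta,j}-U_{\theta,j}|\lesssim n^{-1/2}$.

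Let $i(j)=\min(j,J+1-j)$ and $t\ge1$. Apply Bernstein's inequality to $U_{\theta,j}$ with failure probability $Ce^{-t}i(j)^{-2}$, and sum over $j$. With probability at least $1-Ce^{-t}$,
\[
|U_{\theta,j}|\lesssim\{t+\log i(j)\}/\sqrt n\quad\text{for all }j.
\]
By Lemma~\ref{lem:spline}(a), $(nm_j)^{-1/2}\lesssim J^{-s\tau}i(j)^{-s(1-\tau)}$. Since $\tau<1$, the maximum in \eqref{eq:supstep} is $O(tJ^{-s\tau})$. Induction through \eqref{eq:dec} proves \eqref{eq:T4}. \qed

\subsection{Proof of Theorem~\ref{thm:rootn} and Corollary~\ref{cor:app}}\label{sec:pfrootn}

We prove the theorem for all $\psi\in\cL$. Suppose that $Q[\psi(\hat r_{k-1}-r_{k-1})]$ is asymptotically linear for every such $\psi$. This is trivial for $k=1$. Write $w=r_{k-1}$, $v=\hat r_{k-1}$ and $\delta=v-w$.

Choose a smooth chart $a(t)$, $t\in\R^{d-1}$, with $a(0)=a_k$, and write $\hat a_k=a(\hat t)$. Set
\[
f_t=f_{a(t),k},\quad F_t(x)=f_t\{a(t)^\top x\},\quad \dot F_t=\nabla_tF_t,\quad M(t)=L(wF_t).
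\]
Let $\hat F=\hat f_k(\hat a_k^\top\cdot)$ and $e=\hat F-F_{\hat t}$. On the event of Theorem~\ref{thm:spline}, $v$ and $\hat F$ are uniformly bounded, $|\hat\beta_\ell|\lesssim1$ for all $\ell$, and $\|\delta\|_2+\|e\|_2+|\hat t|\lesssim\rho$. Put $\eta=J\rho+1/J$. Up to logarithms, $\eta\rho$ is $J^{1-2s}+J^{-s-1}$ and $n^{-1/2}$ is $J^{-s-1/2}$. Since $s\ge2$, we have $\eta\rho=o(n^{-1/2})$.

\textbf{A common expansion.} Let $T$ be a fixed bounded function. Let $\hat T$ be a random member of a class of order $J$, with $\|\hat T-T\|_2\lesssim\eta$ and $\|\hat T\|_\infty\lesssim J$. We claim that
\begin{align}
D_n(\hat r_k)[v\hat T]={}&(D_n-D)(r_k)[wT]+Q[(2r_k-r^*)T\delta]\notag\\
&+D(wF_{\hat t})[w\hat T]+Q[w^2e\hat T]+O_p(\eta\rho).\label{eq:master}
\end{align}
The functions $\hat r_kv\hat T-r_kwT$ and $v\hat T-wT$ lie in classes of order $J$. Their $L^2$ norms are $O(\eta)$ and their supremum norms are $O(J)$. By Lemma~\ref{lem:net},
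\[
(D_n-D)(\hat r_k)[v\hat T]=(D_n-D)(r_k)[wT]+O_p(\eta\rho+J\rho^2).
\]
The population part satisfies the identity
\[
D(\hat r_k)[v\hat T]=D(wF_{\hat t})[w\hat T]+Q[w^2e\hat T]+Q\big[\{(v+w)\hat F-r^*\}\hat T\delta\big].
\]
The factor that multiplies $\delta$ is within $O(\eta)$ of $(2r_k-r^*)T$ in $L^2$. This proves \eqref{eq:master}.

\textbf{The direction.} Let $X_t=\nabla_t\{a(t)^\top x\}$. Then
\[
\dot F_t=(\nabla_tf_t)\{a(t)^\top x\}+f_t'\{a(t)^\top x\}X_t.
\]
Apply \eqref{eq:master} componentwise to
\[
T=\dot F_0,\qquad \hat T=\big(\cI\,\nabla_tf_t|_{t=\hat t}\big)(\hat a_k^\top x)+\hat f_k'(\hat a_k^\top x)X_{\hat t}.
\]
By \eqref{eq:deriv} and Lemma~\ref{lem:spline}, $\|\hat T-\dot F_{\hat t}\|_2\lesssim\eta$ and $\|\hat T\|_\infty\lesssim J$. Also $\|\dot F_{\hat t}-\dot F_0\|_\infty\lesssim\rho$. The splines have Lipschitz derivatives, so $\hat T$ lies in a class of order $J$.

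Because $\hat a_k$ is interior to $\cA$, the first-order conditions for \eqref{eq:est} are
\begin{equation}\label{eq:foc}
D_n(\hat r_k)[v\hat f_k'(\hat a_k^\top\cdot)X_{\hat t}]=0,\qquad D_n(\hat r_k)[v\phi_{\hat a_k}]=-\lambda\hat\beta_k.
\end{equation}
The left side of \eqref{eq:master} is therefore $O(\lambda)$.

For a fixed $C^1$ function $u$, differentiating \eqref{eq:orth} in $t$ gives
\[
Q[w^2\dot F_t\,u\{a(t)^\top\cdot\}]+D(wF_t)[w\,u'\{a(t)^\top\cdot\}X_t]=0.
\]
This identity holds for all $u$ and all small $t$. Take $t=\hat t$ and $u=\hat f_k-f_{\hat t}$. The difference $\hat T-\dot F_{\hat t}$ equals $u'(\hat a_k^\top x)X_{\hat t}$ plus a function of $\hat a_k^\top x$. Using \eqref{eq:orth} again,
\[
D(wF_{\hat t})[w\hat T]=\tfrac12\nabla M(\hat t)-Q[w^2e\dot F_{\hat t}].
\]
Hence the second line of \eqref{eq:master} is $\frac12\nabla M(\hat t)+O_p(\eta\rho)$. We have $\nabla M(0)=0$, and $H_k=\nabla^2M(0)$ is positive definite by Assumption~\ref{as:growth}. It follows that
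\begin{equation}\label{eq:rec1}
\tfrac12\{H_k+o_p(1)\}\hat t=-(D_n-D)(r_k)[w\dot F_0]-Q[(2r_k-r^*)\dot F_0\delta]+o_p(n^{-1/2}).
\end{equation}
The components of $(2r_k-r^*)\dot F_0$ belong to $\cL$. By the induction hypothesis, the right side is asymptotically linear. So are $\hat t$ and $\hat a_k-a_k$.

\textbf{Linear functionals.} For $\psi\in\cL$, let
\[
V_t=\Pi_{a(t)}(q\psi w)\big/\Pi_{a(t)}(qw^2).
\]
By Lemma~\ref{lem:slice}(a), $V_t$ is Lipschitz in $(t,\omega)$. Write $V_{\hat t}=g(\hat a_k^\top x)$. Then $g(\cos\vartheta)$ is Lipschitz in $\vartheta$, with a bounded constant. Take $T=V_0$ and $\hat T=(\cI g)(\hat a_k^\top x)$. By Lemma~\ref{lem:spline}(b), $\hat T$ is bounded and $\|\hat T-V_{\hat t}\|_2\lesssim1/J$, so \eqref{eq:master} applies.

Its left side is $O(\lambda)$ by \eqref{eq:foc}, and $D(wF_{\hat t})[w\hat T]=0$ by \eqref{eq:orth}. Since $e$ is a function of $\hat a_k^\top x$, we have $Q[w^2eV_{\hat t}]=Q[\psi we]$. Therefore
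\[
Q[\psi we]=-(D_n-D)(r_k)[wV_0]-Q[(2r_k-r^*)V_0\delta]+o_p(n^{-1/2}).
\]
Up to an error that is $O(\rho^2)$ in $L^1(Q)$, we have $\hat r_k-r_k=\delta F_0+we+w\dot F_0^\top\hat t$. Thus
\begin{align}
Q[\psi(\hat r_k-r_k)]={}&Q\big[\{\psi F_0-(2r_k-r^*)V_0\}\delta\big]+Q[\psi w\dot F_0]^\top\hat t\notag\\
&-(D_n-D)(r_k)[wV_0]+o_p(n^{-1/2}).\label{eq:rec2}
\end{align}
The function in braces belongs to $\cL$, so each term is asymptotically linear. This closes the induction. The Gaussian limit follows from the central limit theorem for the two independent samples.

\textbf{The corollary.} With probability tending to one, $\hat r_K$ is bounded above and away from zero. By Lemma~\ref{lem:net} with $\nu=J$, both $(Q_n-Q)[\psi(\hat r_K-r_K)]$ and $(P_n-P)\log(\hat r_K/r_K)$ are $O_p(\rho^2)=o_p(n^{-1/2})$. Moreover,
\[
P\log(\hat r_K/r_K)=Q[(r^*/r_K)(\hat r_K-r_K)]+O_p(\rho^2).
\]
The theorem applies to the Lipschitz weights $\psi$ and $r^*/r_K$. \qed

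\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}

The upper bounds follow from Theorem~\ref{thm:spline}, because $W(a^\top x)\le(1-R^2)^{-\mu}$ for $|x|\le R$. For the lower bounds, fix the smooth pair $(p_0,q)$ of Lemma~\ref{lem:exist}, with path $(a_1,\dots,a_K)$. A tilde marks quantities that belong to a perturbed pair $(p,q)$.

\textbf{Perturbations.} Take $\kappa\in C_c^\infty(-1,1)$ with $\kappa(0)=1$. Take a smooth $\varphi\ge0$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge3/4$. Let $\alpha\in(0,1]$ be fixed and $h\to0$. Let $(z_j)$ be a grid of spacing $2h$ in $[-R/2,R/2]$. We use two types of perturbation:
\[
\Delta^\circ(x)=\alpha h^s\kappa\Big(\frac{1-a_K^\top x}{h}\Big),\qquad
\Delta^\circ(x)=\alpha h^s\varphi(x)\sum_j\sigma_j\kappa'\Big(\frac{a_K^\top x-z_j}{h}\Big),\quad \sigma_j\in\{0,1\}.
\]
We call them the \emph{boundary} and \emph{interior} types. Let $\Delta$ be $\Delta^\circ$ minus its mean over $\Ball$. Then $p=p_0+\Delta$ is a density that is bounded away from zero. For fixed smooth $u$ and fixed $a\ne\pm a_K$, uniformly in $\sigma$,
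\begin{equation}\label{eq:pert}
\|\Delta\|_{(m)}\lesssim h^{s-m}\ \ (m\le s),\qquad \int\Delta u\,dx=o(h^s),\qquad \|\Pi_a(\Delta u)\|_\infty=o(h^s).
\end{equation}
It suffices to check these bounds for $\Delta^\circ$. The first is immediate. For the other two, note that the slices $\{a^\top x=z\}$ that meet the support of $\Delta^\circ$ have $(d-1)$-dimensional volume bounded below. For the boundary type, the support has diameter $O(\sqrt h)$, which gives both bounds. For the interior type, integration by parts gains a factor $h$. We integrate along $a_K$ for the second bound, and along the projection of $a_K$ on $a^\perp$ for the third.

\textbf{The perturbed path.} We show by induction that $\tilde a_k$ is unique, that Assumption~\ref{as:growth} holds with a uniform constant, and that, with $w=r_{k-1}$,
\begin{equation}\label{eq:path}
\|\tilde r_k-r_k\|_{(m)}\lesssim h^{s-m}\ \ (m\le2),\qquad
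\Big\|\tilde r_k-r_k-w\frac{\Pi_{a_k}(\Delta w)}{\Pi_{a_k}(qw^2)}\Big\|_\infty=o(h^s).
\end{equation}
For $k<K$ we have $a_k\ne\pm a_K$, so \eqref{eq:pert} and \eqref{eq:path} imply $\|\tilde r_k-r_k\|_\infty=o(h^s)$.

At step $k$, put $\tilde w=\tilde r_{k-1}$, $u_1=p\tilde w-p_0w$ and $u_2=q(\tilde w^2-w^2)$. By the induction hypothesis, $\|u_1\|_{(m)}+\|u_2\|_{(m)}\lesssim h^{s-m}$ for $m\le2$. Also $u_1=\Delta w+o(h^s)$ and $u_2=o(h^s)$ uniformly. Write $F_a$ and $M(a)$ for the quantities in \eqref{eq:FPi}, and let $Y_a=\Pi_au_1-F_a\Pi_au_2$. Direct algebra gives
\[
\tilde F_a-F_a=\frac{Y_a}{\Pi_a(q\tilde w^2)},\qquad
M(a)-\tilde M(a)=\int(2F_au_1-F_a^2u_2)\,dx+\int\frac{Y_a^2}{\Pi_a(q\tilde w^2)}\,dx.
\]
As a function of $a$, the first integral is $O(h^s)$ in $C^2$. By \eqref{eq:pert}, its gradient at $a_k$ is $o(h^s)$. By Lemma~\ref{lem:slice}(a), the derivatives of order $m\le2$ of the second integral are $O(h^{2s-m})$.

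Hence $\tilde M\to M$ in $C^2$ and $\nabla\tilde M(a_k)=o(h^s)$. The minimizer of $M$ is unique, interior and nondegenerate. So $\tilde M$ has a unique minimizer, with uniform quadratic growth, and $|\tilde a_k-a_k|=o(h^s)$. Now \eqref{eq:path} follows from Lemma~\ref{lem:slice}(a) and
\[
\tilde r_k-r_k=(\tilde w-w)\tilde F_{\tilde a_k}+w(\tilde F_{\tilde a_k}-F_{\tilde a_k})+w(F_{\tilde a_k}-F_{a_k}).
\]

\textbf{Membership in $\cP$.} By \eqref{eq:FPi}, the functions $\tilde f_{a,k}$ are bounded away from zero. It remains to bound their $C^s$ norms in $(a,z)$.

For the boundary type, $1-a_K^\top x=|\omega-(a_K,0,0)|^2/2$. So $\Delta^\circ$ is a bump of width $\sqrt h$ in $\omega$, and $\|p\|_{(2s)}\lesssim1$. Lemma~\ref{lem:slice}(c) applies.

For the interior type, we first show by induction that $\|\tilde r_\ell\|_{(2s)}\lesssim1$ for $\ell<K$. By \eqref{eq:FPi} and Lemma~\ref{lem:slice}(a), only the term $\Pi_a(\Delta^\circ\tilde r_{\ell-1})$ with $a=\tilde a_\ell$ needs attention. Choose a bounded vector $b$ with $b^\top a=1$ and $b^\top a_K=0$. As a function of $z=a^\top x$, that term is a constant multiple of
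\[
(1-z^2)^{-\gamma}\int_{a^\perp}(\Delta^\circ\tilde r_{\ell-1})(zb+y)\,dy,
\]
and it vanishes for $|z|\ge3/4$. Since $b^\top a_K=0$, derivatives in $z$ fall only on $\varphi\tilde r_{\ell-1}$ and on the prefactor. They are bounded up to order $2s$, as required.

Now let $k\le K$ and let $a$ be arbitrary. By \eqref{eq:pert} and Lemma~\ref{lem:slice}(a), $\Pi_a(\Delta^\circ\tilde r_{k-1})$ is bounded in $C^s$ as a function of $(a,\omega)$. It vanishes for $|z|\ge3/4$, so it is also bounded in $C^s$ as a function of $(a,z)$. Lemma~\ref{lem:slice}(b) covers the other terms in \eqref{eq:FPi}. All the perturbed pairs thus lie in $\cP$ if $C_0$ is large enough.

\textbf{Testing.} We use \citet[Theorems 2.2 and 2.5]{tsybakov2009} in the following form. Consider a base law and $\mathsf N\ge1$ alternatives whose targets are pairwise at least $2\varepsilon$ apart. Suppose that the Kullback--Leibler divergence of each alternative from the base law is at most $\frac1{10}\log\max(\mathsf N,2)$. Then every estimator has error at least $\varepsilon$, under one of these laws, with probability at least an absolute positive constant. In our problem the divergence between the laws of the data is $O(n\int\Delta^2dx)$.

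For the boundary type, $\int\Delta^2dx\lesssim\alpha^2h^{2s+1+\gamma}$. Since $(\Pi_{a_K}u)(a_K)=u(a_K)$ for continuous $u$, \eqref{eq:path} gives
\[
\tilde r_K(a_K)-r_K(a_K)=\alpha h^s/q(a_K)+o(h^s).
\]
Take $h=n^{-1/(2s+1+\gamma)}$ and $\alpha$ small. This proves the third row, as $s/(2s+1+\gamma)=2s/(4s+d+1)$.

For the interior type, \eqref{eq:path} gives, with $w=r_{K-1}$,
\[
\tilde r_K-r_K=\alpha h^s\,\Gamma\sum_j\sigma_j\kappa'\Big(\frac{a_K^\top x-z_j}{h}\Big)+o(h^s),\qquad \Gamma=w\frac{\Pi_{a_K}(\varphi w)}{\Pi_{a_K}(qw^2)}.
\]
The bumps have disjoint supports, on which $\Gamma\gtrsim1$.

First take the vectors $\sigma$ with one nonzero entry. There are $\asymp1/h$ of them. The targets are $\gtrsim\alpha h^s$ apart in the supremum norm on $\{|x|\le R\}$, and the divergences are $O(\alpha^2nh^{2s+1})$. The choice $h=(\log n/n)^{1/(2s+1)}$ with small $\alpha$ proves the second row.

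Finally, the Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov2009} gives $e^{c/h}$ vectors $\sigma$, including $0$, at mutual Hamming distance $\gtrsim1/h$. The targets are $\gtrsim\alpha h^s$ apart in $L^2(Q)$, and the divergences are $O(\alpha^2nh^{2s})$. The choice $h=n^{-1/(2s+1)}$ with small $\alpha$ proves the first row. \qed

\subsection{Technical Lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:net}
For a class of order $\nu$, with probability at least $1-C/n$, every member $u$ satisfies
\[
|(P_n-P)u|+|(Q_n-Q)u|\lesssim\|u\|_2\sqrt{\nu\log n/n}+(1+\|u\|_\infty)\,\nu\log n/n.
\]
\end{lemma}

\begin{proof}
Apply Bernstein's inequality to each element of the net, with failure probability $n^{-C\nu-1}$, and take a union bound. Passing from a member to the nearest element of the net changes its integrals and norms by $O(1/n)$.
\end{proof}

\begin{lemma}\label{lem:event}
Let Assumptions~\ref{as:f} and~\ref{as:sieve} hold, and put $\epsilon=J_k^{-s}+\sqrt{J_k/n}$. The vectors $\beta_\theta$ can be chosen, with a larger constant in Assumption~\ref{as:sieve}(c), so that the following hold with probability at least $1-C/n$, for all $k\le K$, $a\in\cA$ and $\theta,\bar\theta\in\Theta_k$.
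\begin{enumerate}
\item[(E1)] $cI\preceq Q_n[\phi_a\phi_a^\top]\preceq CI$ and $P_n[\phi_a\phi_a^\top]\preceq CI$.
\item[(E2)] $|U_\theta|\lesssim\sqrt{J/n}$.
\item[(E3)] $|D_n(r_\theta)[wE_\theta]|\lesssim\epsilon^2$, where $E_\theta=\beta_\theta^\top\phi_a-F_\theta$.
\item[(E4)] $|(L_n-L)(r_\theta)-(L_n-L)(r_{\bar\theta})|\lesssim\epsilon|\theta-\bar\theta|+\epsilon^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $\beta_\theta$ by its value at the nearest point of an $n^{-s}$-net of $\Theta_k$. Since $J\le n$ and $f_\theta$ is Lipschitz in $\theta$, condition (c) is preserved. Now $\beta_\theta$ is bounded and takes polynomially many values. The functions $r_\theta$ are bounded and Lipschitz in $\theta$. Hence the classes in (E3) and (E4) have order $1$. For (E1) and (E2) it suffices to treat a net of polynomial size, by Assumption~\ref{as:sieve}(b).

For fixed $a$ and $0<t\le1$, the matrix Bernstein inequality \citep[Theorem 1.4]{tropp2012} gives
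\[
\Pr\big\{\|(Q_n-Q)[\phi_a\phi_a^\top]\|_{\rm op}>t\big\}\le2J\exp(-cnt^2/\zeta^2),
\]
and the same bound holds for $P$. As $\zeta^2\log n/n\to0$, (E1) follows.

For a vector function $V$, the inequality of \citet{bousquet2002} gives, with probability at least $1-e^{-t}$,
\[
|(P_n-P)V|\le2\sqrt{P|V|^2/n}+C\sigma\sqrt{t/n}+Ct\sup_x|V(x)|/n,\qquad\sigma^2=\sup_{|c|=1}P(c^\top V)^2.
\]
For $V=w\phi_a$ we have $P|V|^2\lesssim J$, $\sigma\lesssim1$ and $\sup|V|\lesssim\zeta$. The same bounds hold for $V=w^2F_\theta\phi_a$ under $Q$. Take $t=C\log n$. Since $U_\theta$ is centered, Assumption~\ref{as:sieve}(d) gives (E2).

By \eqref{eq:orth}, $D(r_\theta)[wE_\theta]=0$. Also $\|E_\theta\|_2\lesssim J^{-s}$ and $\|E_\theta\|_\infty\lesssim\zeta J^{-s}$. Lemma~\ref{lem:net} bounds the quantity in (E3) by $C(J^{-s}\sqrt{\log n/n}+\log n/n)\lesssim\epsilon^2$. The same lemma, applied to $r_\theta-r_{\bar\theta}$ and $r_\theta^2-r_{\bar\theta}^2$, gives (E4).
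\end{proof}

\begin{lemma}\label{lem:spline}
Let Assumptions~\ref{as:f} and~\ref{as:ball} hold, and use the graded spline sieve. Write $i=i(j)=\min(j,J+1-j)$ and $W_j=(J/i)^{s(1-\tau)}$.
\begin{enumerate}
\item[(a)] We have $W\asymp W_j$ on $I_j$, $|I_j|^s\asymp J^{-s}W_j$ and $m_j\asymp1/(JW_j^2)$. Consequently $\|W(a^\top\cdot)\|_2\lesssim1$, $J^{-s}\|W\|_\infty=J^{-s\tau}$, $\rho\|W\|_\infty\to0$, and
\[
\sum_jB_j/\sqrt{m_j}\lesssim\sqrt J\,W,\qquad \sum_j|B_j'|/\sqrt{m_j}\lesssim J^{3/2}W.
\]
\item[(b)] There is a linear operator $\cI f=\sum_j\ell_j(f)B_j$ with $|\ell_j(f)|\lesssim\|f\|_\infty$ and the following properties. If $\|f\|_{C^s}\lesssim1$, then $|f-\cI f|\lesssim J^{-s}W$ and $|(f-\cI f)'|\lesssim J^{1-s}W$. If $f(\cos\vartheta)$ has a bounded Lipschitz constant in $\vartheta$, then $\|(f-\cI f)(a^\top\cdot)\|_2\lesssim1/J$.
\item[(c)] Assumption~\ref{as:sieve} holds with a larger constant, and $\zeta\asymp\sqrt J\|W\|_\infty\lesssim\sqrt nJ^{-s\tau}$.
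\item[(d)] With probability at least $1-C/n$, for all $j$, $k\le K$, $a,b\in\cA$ and $\theta,\bar\theta\in\Theta_k$,
\begin{gather*}
(P_n+Q_n)\phi_{a,j}\lesssim\sqrt{m_j},\qquad (P_n+Q_n)[W(b^\top\cdot)\phi_{a,j}]\lesssim J^{-1/2},\\
|U_{\theta,j}|\lesssim\rho J^{-1/2},\qquad |U_{\theta,j}-U_{\bar\theta,j}|\lesssim J|\theta-\bar\theta|\sqrt{\log n/n}+\zeta\log n/n.
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Adjacent knot intervals have comparable lengths, and
\[
|I_j|\asymp J^{-1}(i/J)^{\tau-1}\gtrsim J^{-1},\qquad m_j\asymp|I_j|(i/J)^{\tau\gamma}.
\]
On $I_j$ we have $1-z^2+J^{-\tau}\asymp(i/J)^\tau$. The claims follow from the identities $\tau\gamma=(2s+1)(1-\tau)$ and $\tau\mu=s(1-\tau)$, and from $\rho\lesssim J^{-s}\sqrt{\log n}$. For the last display we also use $0\le B_j\le1$, the bounded overlap of the supports, and Markov's polynomial inequality, which gives $|B_j'|\lesssim1/|I_j|$.

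(b) There are linear functionals with $\ell_j(B_{j'})=\mathbf 1\{j=j'\}$ and $|\ell_j(f)|\le C_s\sup_{I_j}|f|$, whatever the knots \citep[Chapter 5, Section 4]{devore1993}. The operator $\cI$ is therefore local and bounded, and it reproduces polynomials of degree $s$. Subtracting a Taylor polynomial gives errors $O(|I_j|^s)$ and $O(|I_j|^{s-1})$ on $I_j$, for the function and its derivative.

For the last claim, subtract a constant instead. The oscillation of $\arccos$ over $I_j$ and the neighboring supports is $O\{J^{-1}(i/J)^{\tau/2-1}\}$. So the squared $L^2$ error is at most a constant times
\[
J^{-2}\sum_jm_j(i/J)^{\tau-2}\lesssim J^{-3}\sum_{i\le J}(i/J)^{(2s-1)(1-\tau)-1}\lesssim J^{-2}.
\]

(c) Let $g=\sum_jc_jB_j$. On a knot interval, $\sup g^2$ is at most a constant times the average of $g^2$ over the middle half. If the interval lies in $I_j$, then $(1-z^2)^\gamma\asymp m_j/|I_j|$ on that middle half. Therefore
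\[
c_j^2m_j\lesssim m_j\sup_{I_j}g^2\lesssim\int_{I_j}g^2(1-z^2)^\gamma dz.
\]
Conversely, $g^2\le\sum_jc_j^2B_j$. Thus $\int g^2(1-z^2)^\gamma dz\asymp\sum_jc_j^2m_j$, which gives Assumption~\ref{as:sieve}(a). For its part (c), approximate $f_\theta$ by $\cI f_\theta$ and let $\bar\beta$ be the unit vector proportional to $(W_j\sqrt{m_j})_j$. Then $\bar\beta^\top\Phi_k\asymp W$. The remaining conditions follow from (a) and \eqref{eq:tuning}.

(d) Under the uniform law on $\Ball$, write $x=za+\sqrt{1-z^2}\,y$. Here $y$ is uniform on the unit ball of $a^\perp$ and independent of $z$. Let $y_1$ be its coordinate along the projection of $b$ on $a^\perp$, or any coordinate if that projection is zero. Then $(b^\top x)^2\le z^2+(1-z^2)y_1^2$, and so
\[
W(b^\top x)\le W(z)(1-y_1^2)^{-\mu}.
\]
The density of $y_1$ is proportional to $(1-y_1^2)^{\gamma-1/2}$, and $\mu<\gamma/2$. The last factor is therefore integrable, and
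\[
(P+Q)[W(b^\top\cdot)\phi_{a,j}]\lesssim W_j\sqrt{m_j}\asymp J^{-1/2}.
\]
Also $(P+Q)\phi_{a,j}\lesssim\sqrt{m_j}$.

All classes in (d) have order $1$, and $\|\phi_{a,j}\|_2\lesssim1$. By Lemma~\ref{lem:net}, the first and third quantities deviate from their means by $O(\sqrt{\log n/n})=O(\rho J^{-1/2})$. The second deviates by $O(\rho\|W\|_\infty J^{-1/2})$. Since $\rho\|W\|_\infty\to0$, the first three bounds follow.

Finally, $\phi_{a,j}-\phi_{\bar a,j}$ is $O(J|a-\bar a|/\sqrt{m_j})$, and it vanishes outside a set of $(P+Q)$-measure $O(m_j)$. Its $L^2$ norm is thus $O(J|a-\bar a|)$, and its supremum norm is at most $2\zeta$. Lemma~\ref{lem:net} and Assumption~\ref{as:f} give the fourth bound.
\end{proof}

\begin{lemma}\label{lem:slice}
(a) If $u$ is Lipschitz, or $C^m$, in $\omega$, then so is $(a,\omega)\mapsto\Pi_au(\omega)$, with norm at most a constant times that of $u$.
(b) If $\|u\|_{(2m)}<\infty$, then $\Pi_au=g(a,a^\top x)$, where $\|g\|_{C^m(\Sph^{d-1}\times[-1,1])}\lesssim\|u\|_{(2m)}$.
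(c) If $p,q\gtrsim1$ and $\|p\|_{(2s)}+\|q\|_{(2s)}\lesssim1$, then $f_\theta(z)$ is bounded away from zero and bounded in $C^s$ on $(\Sph^{d-1})^k\times[-1,1]$.
\end{lemma}

\begin{proof}
The uniform law on $\Sph^{d+1}$ projects to the uniform law on $\Ball$. Locally in $a$, choose smoothly a rotation $\mathsf R_a$ of $\R^{d+2}$ that sends the first coordinate vector to $(a,0,0)$. Then
\[
\Pi_au(\omega)=\int u(\mathsf R_aO\mathsf R_a^{-1}\omega)\,dO,
\]
where $dO$ is Haar probability measure on the rotations that fix the first coordinate vector. This proves (a).

For (b) we use the argument of \citet{whitney1943}. By (a), $g(a,\cos\vartheta)$ is $C^{2m}$. It is also even and $2\pi$-periodic in $\vartheta$. The $\vartheta$-derivative of such a function vanishes at multiples of $\pi$. By Taylor's formula with integral remainder, $\partial_z=-(\sin\vartheta)^{-1}\partial_\vartheta$ therefore maps even periodic $C^l$ functions boundedly to even periodic $C^{l-2}$ functions. Iterating gives (b).

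Both arguments allow $u$ to depend on further parameters. By \eqref{eq:FPi} and induction, $r_\theta$ is bounded away from zero and bounded in $C^{2s}$ as a function of $(\theta,\omega)$. Applying (b) gives (c).
\end{proof}

\begin{lemma}\label{lem:exist}
Let $d\ge2$ and $K\ge1$, and let $\cA$ have nonempty interior. There are positive $C^\infty$ densities on $\Ball$ with a unique greedy path, whose directions are distinct interior points of $\cA$ at which the criteria have positive definite Hessians.
\end{lemma}

\begin{proof}
Let $q$ be uniform. Let $Z_l$ be the orthonormal polynomial of degree $l\ge1$ for the law of $a^\top x$, and put $\bar Z_l=Z_l/Z_l(1)$. These are Gegenbauer polynomials, and we use their standard properties \citep{dai2013}. We have $|\bar Z_l|<1$ on $(-1,1)$ and $\bar Z_l'(1)>0$. The largest zero of $Z_l$ increases strictly to $1$ with $l$. The finite-dimensional spaces $\cV_l=\mathrm{span}\{Z_l(b^\top x):b\in\Sph^{d-1}\}$ are orthogonal to one another and to constants in $L^2(Q)$. The Funk--Hecke formula on $\Sph^{d+1}$ gives
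\[
\Pi_a\{Z_l(b^\top\cdot)\}=\bar Z_l(a^\top b)\,Z_l(a^\top\cdot).
\]
So $\Pi_a$ acts on $\cV_l$ as the orthogonal projection onto $Z_l(a^\top\cdot)$.

Choose degrees $l_1>\dots>l_K$. Choose successive points $b_1,\dots,b_K$ on a great circle so that $b_{k-1}^\top b_k$ is the largest zero of $Z_{l_k}$. If $l_K$ is large, these points are distinct and can be placed in the interior of $\cA$. Put $T_k=I-\Pi_{b_k}$.

Fix $k\ge2$ and let $g_j=Z_{l_k}(b_j^\top\cdot)$. By the ordering of the zeros, $Q[g_{j-1}g_j]\ne0$ for $2\le j<k$, while $Q[g_{k-1}g_k]=0$. Within $\cV_{l_k}$, the operator $T_j$ thus maps $g_{j-1}^\perp$ onto $g_j^\perp$ for $2\le j<k$. Hence $T_{k-1}\cdots T_1\cV_{l_k}=g_{k-1}^\perp$, which contains $g_k$. For every $k\le K$ we can therefore choose $u_k\in\cV_{l_k}$ with
\[
T_{k-1}\cdots T_1u_k=Z_{l_k}(b_k^\top\cdot).
\]
For small $\varepsilon>0$, set $c_k=\varepsilon^{1-3^{-k}}$ and $r^*=1+\sum_kc_ku_k$. Then $p_0=qr^*$ is a positive smooth density. Note that $c_1^2\le\varepsilon$, $c_{k+1}^2\le\varepsilon c_k$ and $\varepsilon/c_k\to0$ as $\varepsilon\to0$.

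We show by induction that
\begin{equation}\label{eq:resid}
r^*-r_k=\sum_{j>k}c_j\,T_k\cdots T_1u_j+O(\varepsilon)\quad\text{in }\|\cdot\|_{(2)}.
\end{equation}
This is true for $k=0$. Assume it for $k-1$, and write $\theta'=(a_1,\dots,a_{k-1})$, $w=r_{k-1}$ and $Y=r^*-w$. Then $Y=O(c_k)$ and $w=1+O(c_1)$ in $\|\cdot\|_{(2)}$. By Lemma~\ref{lem:slice}(a), in the $C^2$ norm in $(a,\omega)$,
\[
r_{(\theta',a)}-w=w\frac{\Pi_a(wY)}{\Pi_a(w^2)}=\Pi_aY+O(\varepsilon).
\]
By \eqref{eq:orth} and the orthogonality of the spaces $\cV_l$, in the $C^2$ norm in $a$,
\[
L(w)-M(\theta',a)=Q(r_{(\theta',a)}-w)^2=c_k^2\big\{\bar Z_{l_k}(a^\top b_k)^2+O(\varepsilon/c_k)\big\}.
\]
On $\cA$, the function $\bar Z_{l_k}(a^\top b_k)^2$ has a unique nondegenerate maximum at $b_k$. For small $\varepsilon$, the criterion $M(\theta',\cdot)$ therefore has a unique nondegenerate minimizer $a_k=b_k+O(\varepsilon/c_k)$. Up to $O(\varepsilon)$, the function $Y$ is a polynomial of fixed degree and size $O(c_k)$. So $\Pi_{a_k}Y=\Pi_{b_k}Y+O(\varepsilon)$, and $r^*-r_k=T_kY+O(\varepsilon)$. Since $T_kZ_{l_k}(b_k^\top\cdot)=0$, this is \eqref{eq:resid}. Any sufficiently small $\varepsilon$ gives the required pair.
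\end{proof}

\end{document}
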